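# WEIGHTED RANK-ONE NON-NEGATIVE MATRIX FACTORIZATION WITH A FEATURE MAP: THE RATIO $n/\log n$ IS OPTIMAL UNDER ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a polynomial-time algorithm can solve the FFNMF problem of Oliver and Vasylkevych, in which a non-negative matrix $V$ with $n$ columns is approximated in the weighted least-squares sense by $CWH$, with $C$ given and all factors non-negative. For rank one and every fixed $c>0$, we give an algorithm whose cost is at most $48+cn/\log n$ times the optimum, up to an arbitrarily small additive tolerance. We prove that no ratio $o(n/\log n)$ is achievable under the exponential time hypothesis (ETH), and no ratio $n^{1-\gamma}$ with $\gamma>0$ unless $\mathrm P=\mathrm{NP}$. Both lower bounds hold for binary $C$ and $V$ and two positive weight values, one of them exponentially large. With zero-one weights and small integer data, it remains NP-hard to achieve some fixed power of the input size at rank one, or any finite ratio at higher rank.

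## 1. Introduction

Let $V$ be an $m\times n$ data matrix, $M$ an $m\times n$ matrix of weights, and $C$ an $m\times l$ *feature map*, all non-negative. The weighted *factorizable feature matrix NMF* (FFNMF) problem asks for non-negative matrices $W$ and $H$, of sizes $l\times k$ and $k\times n$, which minimize

$$F(W,H)=\tfrac12\sum_{i,j}M_{ij}\,(V-CWH)_{ij}^2\,.\tag{1}$$

Classical non-negative matrix factorization (NMF) is the case of constant weights and $C=I$.

Oliver and Vasylkevych [14] proposed a regularized gradient method for (1) and studied its fixed points and limits. They report good results at very low rank, and point out that they have no proof of near-optimality. We ask what guarantee of near-optimality any efficient method could have.

Several hardness results are known for related problems. Classical NMF is NP-hard [19], already at rank two [18], whereas at rank one it is solved by a singular value decomposition. Gillis and Glineur [8] showed that weights make the rank-one problem NP-hard to solve to inverse polynomial accuracy. Razenshteyn, Song, and Woodruff [16] give approximation schemes for unconstrained weighted low-rank approximation with structured weights, together with a conditional constant-factor lower bound. Barbarino, Gillis, and Sossa [3] prove NP-hardness of rank-one problems whose factors lie in polyhedral cones, but do not treat approximation. None of these results excludes, say, a logarithmic ratio for (1) at rank one.

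We show that the right ratio is far larger, and we identify it. Up to an additive tolerance, rank-one FFNMF can be approximated in polynomial time within $48+cn/\log n$ for every fixed $c>0$ (Theorem 3). Under ETH, no polynomial-time algorithm achieves $o(n/\log n)$, and unless $\mathrm P=\mathrm{NP}$, none achieves $n^{1-\gamma}$ with $\gamma>0$ (Theorem 8). The hard instances satisfy the non-degeneracy conditions on $C$, $V$, and $M$ from [14, Section 5]. Their weights have polynomial bit length but exponential magnitude. For small integer data and zero-one weights, we prove NP-hardness of a smaller polynomial ratio at rank one (Theorem 10) and of every finite ratio at each rank $k\ge2$ (Proposition 11).

The lower bounds rest on the observation that the feature map and the weights together can express the problem of finding a smallest set accepted by a monotone circuit. The classical bounds for monotone formulas and for unsatisfied linear relations [6, 2] come from probabilistically checkable proofs, and give factors below every power of the input size. We instead construct a circuit with an almost linear gap directly. The construction combines a digit-by-digit search with two known ideas: Umans' use of dispersers to create gaps in monotone minimization problems [17], and Marx's use of perfect hashing to keep a circuit monotone [13].

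Section 2 presents the algorithm. Section 3 contains the circuit construction, which Section 4 transfers to FFNMF. Section 5 treats small entries and higher rank, and Section 6 comments on the role of the weights.

## 2. An approximation algorithm for rank one

All inputs are rational and written in binary. We write $\odot$ for the element-wise product, $\mathbb 1$ for a matrix of ones, $V_j$ for the $j$th column of $V$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Logarithms are to base two. A pair $(W,H)$ is *admissible* if it is non-negative, and $F_*$ is the infimum of $F$ over admissible pairs. This infimum need not be attained when weights vanish, so we allow an additive tolerance.

**Definition 1.** *An algorithm has ratio $\rho\ge1$ if, given an instance and a rational $\eta>0$, it returns an admissible pair with $F(W,H)\le\rho F_*+\eta$. Its running time is measured in the bit length of the instance and of $\eta$.*

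Let $k=1$, and write $W=w$ and $H=h^T$. Then $F=\sum_j f_j$, where

$$f_j(w,h_j)=\tfrac12\sum_i M_{ij}\bigl(V_{ij}-h_j(Cw)_i\bigr)^2 .$$

Upper bounds on the individual $f_j$ become convex constraints after the substitution $t_j=1/h_j$. The same quasi-convexity is used in multiple-view geometry [12].

**Lemma 2.** *There is a polynomial-time procedure which, given positive rationals $\tau_1,\dots,\tau_n$, either fails or returns an admissible pair with $f_j\le12\tau_j$ for all $j$. It does not fail if some admissible pair satisfies $f_j\le\tau_j$ for all $j$.*

*Proof.* We first replace the Euclidean norm by a polyhedral one, using the fourth moment method [4]. Let $\xi\in\{\pm1\}^m$ have uniform, four-wise independent coordinates on an explicit sample space of polynomial size [1]. Put $|x|_*=\mathbb E|\langle\xi,x\rangle|$. Since $\mathbb E\langle\xi,x\rangle^2=\|x\|^2$ and $\mathbb E\langle\xi,x\rangle^4\le3\|x\|^4$, Hölder's inequality gives

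$$\|x\|/\sqrt3\le|x|_*\le\|x\|\,.\tag{2}$$

Let $J=\{j:f_j(0,0)>\tau_j\}$. For $j\in J$, choose a vector $d_j$ whose entries are zero or integer powers of two and satisfy $M_{ij}/(8\tau_j)\le d_{ij}^2\le M_{ij}/(2\tau_j)$. Then

$$\frac{f_j(w,h_j)}{4\tau_j}\le\|d_j\odot(h_jCw-V_j)\|^2\le\frac{f_j(w,h_j)}{\tau_j}\,.\tag{3}$$

The system

$$w\ge0,\qquad t_j\ge1,\qquad|d_j\odot(Cw-t_jV_j)|_*\le t_j\qquad(j\in J)\tag{4}$$

can be written as a linear program of polynomial size. The procedure fails if it is infeasible. Otherwise, set $h_j=1/t_j$ for $j\in J$ and $h_j=0$ for $j\notin J$. In the first case, (2) and (3) give $f_j\le12\tau_j$. In the second, $f_j\le\tau_j$ by the definition of $J$.

Suppose that $(w,h)$ is admissible and $f_j\le\tau_j$ for all $j$. Then $h_j>0$ for $j\in J$. After rescaling $w$ and $h$ reciprocally, we may assume that $h_j\le1$ for all $j$. By (2) and (3), $w$ and $t_j=1/h_j$ solve (4). □

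Using the same bound for all columns would give ratio $O(n)$. We gain a logarithm by grouping the columns and guessing how the cost is divided among the groups. For similar logarithmic savings in combinatorial problems, see [10, 5].

**Theorem 3.** *Let $k=1$. For $1\le s\le n$, ratio $48\lceil n/s\rceil$ can be achieved in time $4^s$ times a polynomial. In particular, for each fixed $c>0$ there is a polynomial-time algorithm with ratio $48+cn/\log n$ for $n\ge2$.*

*Proof.* Partition the columns into $s$ groups of size at most $\lceil n/s\rceil$. Set $\theta_0=\eta/(24n)$, and let $\theta$ run through $\theta_0,2\theta_0,4\theta_0,\dots$ up to the first value exceeding $F(0,0)$. For each $\theta$, enumerate the $\binom{2s}{s}\le4^s$ vectors $q$ of $s$ positive integers with sum at most $2s$. Apply Lemma 2 with $\tau_j=q_g\theta/s$ for the columns $j$ in group $g$. Return the best pair found.

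Consider the first $\theta$ exceeding $F_*$, so that $\theta\le2F_*+\theta_0$. Take an admissible pair of cost less than $\theta$, and let $F_g$ be its cost on group $g$. The vector $q_g=\lfloor sF_g/\theta\rfloor+1$ is among those enumerated, and the pair satisfies the corresponding bounds $f_j\le\tau_j$. The procedure therefore returns a pair with

$$F\le12\sum_j\tau_j\le24\lceil n/s\rceil\,\theta\le48\lceil n/s\rceil F_*+\eta\,.$$

For the last assertion, take $s=\min\{n,\lceil48c^{-1}\log n\rceil\}$. □

## 3. Monotone circuits

A *monotone circuit* consists of AND and OR gates with two arguments each. We identify an assignment to its $\nu$ inputs with the set $T\subset\{1,\dots,\nu\}$ of true inputs. Let $\omega(\Psi)$ be the least size of a set accepted by the circuit $\Psi$. As there are no constants, $1\le\omega(\Psi)\le\nu$.

**Definition 4.** *Let $\nu=2^b$. A map $E\colon\{0,1\}^N\times\{1,\dots,D\}\to\{1,\dots,\nu\}$ is an $(N,b,D)$-disperser if, for every set $Z$ of at least $\nu^2$ words, the image of $Z\times\{1,\dots,D\}$ has more than $\nu/2$ elements.*

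We use the following published constructions.

**Theorem 5** ([9, 20])**.** *There are polynomial-time computable families of $(N,b,D)$-dispersers with the following parameters.*

(i) *$D\le N^{\alpha}$ for all $2\le2b\le N$, where $\alpha$ is an absolute constant.*

(ii) *$D\le c_LN$ for all sufficiently large $N=Lb$, where $L\ge3$ is any fixed integer and $c_L$ depends only on $L$.*

Part (i) is due to Guruswami, Umans, and Vadhan, and part (ii) to Zuckerman. Both papers construct extractors, which we take with min-entropy $2b$, output length $b$, and error $1/4$. The seed lengths are $O(\log N)$ and $\log N+O_L(1)$, respectively. A distribution within statistical distance $1/4$ of uniform is supported on more than half of the points, which gives Definition 4.

**Proposition 6.** *Let $\varphi$ be a 3-CNF formula in $N$ variables, and let $E$ be an $(N,b,D)$-disperser given by a Boolean circuit. Set $\nu=2^b$ and $L=\lceil N/b\rceil$. In time polynomial in $\nu$, $N$, $D$, and the sizes of $\varphi$ and of that circuit, one can construct a monotone circuit $\Psi$ with $\nu$ inputs such that*

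$$\omega(\Psi)\le LD\ \text{ if $\varphi$ is satisfiable},\qquad\omega(\Psi)>\nu/2\ \text{ otherwise}.\tag{5}$$

*Proof.* Identify assignments with integers $0\le z<2^N$, which have $L$ digits in base $\nu$. Write $\Gamma(z)=\{E(z,d):1\le d\le D\}$. For an input set $T$, define $Z_0=\{0\}$ and, for $1\le i\le L$,

$$Z_i=\bigl\{0\le z<\min\{\nu^i,2^N\}\;:\;z\bmod\nu^{i-1}\in Z_{i-1},\ \Gamma(z)\subset T\bigr\}.\tag{6}$$

The circuit will try to list these sets in hash tables and then look for a satisfying assignment in $Z_L$. Collisions may cause it to accept wrongly, but never to reject wrongly. We allow the constants $0$ and $1$ until the last step of the proof.

*Step 1: appending a digit.* Encode $z$ by the word $[z]\in\{0,1\}^{2N}$ consisting of its bits and their complements. The all-zero word $\mathbf 0$, which encodes no integer, marks an empty table entry. By De Morgan's laws, a Boolean circuit in $z$ can be rewritten as a monotone circuit in $[z]$ of at most twice the size. Applying this to the conditions $E(z,d)=j$ in

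$$\bigwedge_{d=1}^D\ \bigvee_{j=1}^\nu\bigl(E(z,d)=j\ \text{ and }\ j\in T\bigr),$$

we obtain a circuit $\Theta(X,T)$, monotone in both arguments, such that $\Theta([z],T)=1$ if and only if $\Gamma(z)\subset T$.

For $1\le i\le L$ and each digit $0\le c<\nu$ with $c\nu^{i-1}<2^N$, define a monotone map $A_{i,c}(X,T)$ as follows. Overwrite the wires of $X$ that belong to the $i$th digit by the constants encoding $c$, and call the result $X'$. Then take the AND of each wire of $X'$ with $\Theta(X',T)$ and with the OR of all wires of $X$. We have $A_{i,c}(\mathbf 0,T)=\mathbf 0$ and, for $z<\nu^{i-1}$ and $z'=z+c\nu^{i-1}$,

$$A_{i,c}([z],T)=\begin{cases}[z']&\text{if }\Gamma(z')\subset T,\\ \mathbf 0&\text{otherwise.}\end{cases}\tag{7}$$

*Step 2: the circuit.* For a prime $p$, introduce words $X_{i,\sigma}$ indexed by $0\le i\le L$ and by residues $\sigma$ modulo $p$. Set $X_{0,0}=[0]$ and $X_{0,\sigma}=\mathbf 0$ for $\sigma\ne0$. With the OR taken wire by wire, set

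$$X_{i,\sigma'}=\bigvee_{\sigma+c\nu^{i-1}\equiv\sigma'\ (\mathrm{mod}\ p)}A_{i,c}(X_{i-1,\sigma},T)\,.\tag{8}$$

Reading each literal of $\varphi$ from its own wire gives a monotone circuit $\Phi$ with $\Phi([z])=\varphi(z)$. We may assume that $\varphi$ has a clause, so that $\Phi(\mathbf 0)=0$. Define

$$\Psi_p=\bigvee_\sigma\Phi(X_{L,\sigma}),\qquad\Psi=\bigwedge_p\Psi_p\,,$$

where $p$ runs through the first $N\nu^4$ primes. These primes are polynomially bounded in $N$ and $\nu$, so the construction takes the stated time.

*Step 3: satisfiable formulas.* For every $p$ and $T$, induction on $i$ using (7), (8), and monotonicity shows that

$$X_{i,\,z\bmod p}\ge[z]\qquad\text{for all }z\in Z_i\,.$$

Let $z$ satisfy $\varphi$, and take $T=\bigcup_{i=1}^L\Gamma(z\bmod\nu^i)$. Then $|T|\le LD$ and $z\in Z_L$. Hence every $\Psi_p$ accepts $T$, and so does $\Psi$.

*Step 4: unsatisfiable formulas.* Let $|T|\le\nu/2$. By Definition 4, the set $Z=\{z:\Gamma(z)\subset T\}$ has fewer than $\nu^2$ elements. It has fewer than $\nu^4$ positive differences, each with fewer than $N$ prime divisors. Thus, for one of our primes $p$, the elements of $Z$ are distinct modulo $p$.

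We claim that for this prime, $X_{i,\sigma}=[z]$ if $Z_i$ contains an element $z\equiv\sigma$, and $X_{i,\sigma}=\mathbf 0$ otherwise. This is true for $i=0$. If it is true for $i-1$, then by (6) and (7) the non-zero terms in (8) are precisely the words $[z']$ with $z'\in Z_i$ and $z'\equiv\sigma'$. There is at most one such $z'$, because $Z_i\subset Z$. This proves the claim.

Consequently, $\Psi_p$ accepts $T$ only if $Z_L$ contains a satisfying assignment. If $\varphi$ is unsatisfiable, $\Psi$ rejects $T$.

*Step 5: removing constants.* Replace $0$ by the AND and $1$ by the OR of all inputs. This changes nothing when $0<|T|<\nu$. The resulting circuit rejects the empty set and accepts the full set, so (5) holds. □

## 4. Optimality of the approximation ratio

We now encode a monotone circuit in a feature map. Number its nodes $1,\dots,S$ in topological order, with the inputs first and the output last. To an OR gate $g$ with arguments $a,a'$, assign the *rule* $(g;a,a')$. To an AND gate, assign the two rules $(g;a,a)$ and $(g;a',a')$. A gate is then true if and only if each of its rules has a true argument.

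To match Theorem 3, the number of columns must be close to the number of inputs, which may be much smaller than $S$. The feature map makes this possible, because it lets a single column check all the rules.

**Proposition 7.** *Given a monotone circuit $\Psi$ with $\nu$ inputs, one can construct in polynomial time a positive integer $R$ and a rank-one instance with $n=\nu+1$ columns such that*

$$R\,\omega(\Psi)/8\le F_*\le R\,\omega(\Psi)\,.\tag{9}$$

*The matrices $C$ and $V$ are binary and have no zero row or column, and $M$ takes two positive values.*

*Proof.* The vector $w$ has coordinates $x_g,\bar x_g$ for each node $g$, and $y_e,y'_e,s_e,s'_e$ for each rule $e=(g;a,a')$. We describe the rows of $C$ as linear forms in $w$.

- The *circuit rows* are, for all nodes and rules,
$$x_g+\bar x_g,\qquad\bar x_g+y_e+y'_e,\qquad\bar x_a+y_e+s_e,\qquad\bar x_{a'}+y'_e+s'_e\,.\tag{10}$$
- The *input rows* are $x_1,\dots,x_\nu$.
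- The *output rows* are $R$ copies of $x_S$, where $R$ is $\nu+1$ times the total number of circuit and input rows.

Index the columns of $V$ by $0,\dots,\nu$. Let $V$ vanish at the intersection of input row $j$ with column $j$, for $1\le j\le\nu$, and equal one elsewhere. Call a position *heavy* if it is one of these zeros, or if it lies in column $0$ and in a circuit or output row. Give the heavy positions the weight

$$\Lambda=R\nu/\delta^2,\qquad\text{where }\delta=2^{-S-4},$$

and give all other positions weight one. The stated properties of $C$, $V$, and $M$ are immediate. Write $\omega=\omega(\Psi)$.

For the upper bound, let $T$ be an accepted set of size $\omega$. Let $x_g$ be the truth value of node $g$, and put $\bar x_g=1-x_g$. For each rule, choose $y_e,y'_e\in\{0,1\}$ with $y_e+y'_e=x_g$, $y_e\le x_a$, and $y'_e\le x_{a'}$. Put $s_e=x_a-y_e$ and $s'_e=x_{a'}-y'_e$. All circuit and output rows then evaluate to one.

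Take $h_j=0$ for $j\in T$ and $h_j=1$ otherwise. Every heavy position is fitted exactly, and every other position costs at most $1/2$. The output rows contribute $R\omega/2$, and the remaining rows contain $R$ positions. Hence $F\le R(\omega+1)/2\le R\omega$.

For the lower bound, suppose that an admissible pair has $F<R\omega/8$. Since $\omega\le\nu$, every heavy residual has modulus less than $\delta/2$. In particular $h_0>0$, and we rescale so that $h_0=1$. Then $x_S$ and all the forms (10) lie within $\delta/2$ of one. For each rule, it follows that

$$x_g\le y_e+y'_e+\delta,\qquad y_e\le x_a+\delta,\qquad y'_e\le x_{a'}+\delta,$$

and therefore

$$x_g+3\delta\le(x_a+3\delta)+(x_{a'}+3\delta)\,.\tag{11}$$

Let $T=\{1\le j\le\nu:x_j>2\delta\}$. For $j\in T$, the heavy position in column $j$ gives $h_jx_j<\delta/2$. Thus $h_j<1/4$ and $h_jx_S<1/2$, so the output rows of that column cost at least $R/8$. We conclude that $|T|<\omega$, and $\Psi$ rejects $T$.

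Evaluate the circuit on $T$. Every false input satisfies $x_j+3\delta\le5\delta$, and every false gate has a rule whose arguments are both false. By (11) and induction, every false node satisfies $x_g+3\delta\le5\cdot2^g\delta$. At the output this gives $x_S\le5/16$, which contradicts $x_S>1-\delta/2$. □

Recall that ETH [11] asserts the existence of $\beta>0$ such that 3-SAT with $N$ variables cannot be decided in time $O(2^{\beta N})$.

**Theorem 8.** *Consider rank-one FFNMF, restricted to instances in which $C$ and $V$ are binary without zero rows or columns, and $M$ takes two positive values written in binary.*

(i) *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $n^{1-\gamma}$ for any fixed $0<\gamma<1$.*

(ii) *Under ETH, no polynomial-time algorithm has a ratio $\rho(n)=o(n/\log n)$.*

*Proof.* Let $\varphi$ have $N$ variables and, without loss of generality, $O(N^3)$ clauses. Apply Propositions 6 and 7, and run an algorithm of ratio $\rho$ with $\eta=1$. If $\varphi$ is satisfiable, the returned cost is at most $\rho RLD+1\le2\rho RLD$. Otherwise, it exceeds $R\nu/16$. The algorithm thus decides satisfiability whenever

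$$\rho(\nu+1)\le\frac{\nu}{32LD}\,.\tag{12}$$

For (i), use Theorem 5(i) with $b=\lceil(\alpha+2)\gamma^{-1}\log N\rceil$, which is at most $N/2$ for large $N$. Then $\nu$ is polynomial in $N$, while $\nu^\gamma\ge N^{\alpha+2}$ and $LD\le N^{\alpha+1}$. For $N\ge64$,

$$(\nu+1)^{1-\gamma}\le\frac{2\nu}{N^{\alpha+2}}\le\frac{\nu}{32LD}\,.$$

Hence 3-SAT is decided in polynomial time.

For (ii), fix $L\ge3$, add dummy variables so that $L$ divides $N$, and use Theorem 5(ii) with $b=N/L$. Now $LD\le c_LL^2\log\nu$. If $\rho(n)=o(n/\log n)$, then (12) holds for all sufficiently large $N$.

The reduction and the algorithm together take time at most

$$\nu^{K}N^{O_L(1)}=2^{KN/L}N^{O_L(1)},$$

where $K$ depends on the algorithm but not on $L$. Since $L$ is arbitrary, this contradicts ETH. □

## 5. Small entries and higher rank

The weight $\Lambda$ is exponentially large in the size of the circuit. If zero weights are permitted, as in problems with missing data, large numbers can be avoided at the price of more columns.

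Throughout this section, $V=\mathbb 1$. Let $P$ and $Q$ be linear forms in the features with non-negative coefficients. To *impose the comparison* $P<Q$, we add a new slack feature $s$, two rows $2P+s$ and $Q$ of $C$, and one column of $V$. This column has weight one in these two rows and weight zero elsewhere. The slack feature occurs in no other row.

**Lemma 9.** *For any rank $k$, the column belonging to a comparison $P<Q$ has the following properties.*

(i) *Its cost is at least $1/10$ unless some column $w$ of $W$ satisfies $P(w)<Q(w)$.*

(ii) *If some column $w$ of $W$ satisfies $2P(w)\le Q(w)$ and $Q(w)>0$, its cost can be made zero by the choice of its slack and of its column of $H$.*

(iii) *Its cost is one if its column of $H$ vanishes.*

*Proof.* If $P\ge Q$ on every column of $W$, the two fitted values $(u,v)$ satisfy $u\ge2v$. The squared distance from $(1,1)$ to this half-plane is $1/5$, which proves (i). For (ii), set $s=Q(w)-2P(w)$, and use $w$ alone with coefficient $1/Q(w)$. Part (iii) is immediate. □

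**Theorem 10.** *There is $\gamma>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for rank-one FFNMF has ratio $(lmn)^\gamma$, even if $V=\mathbb 1$, $M$ is binary, and $C$ has entries in $\{0,1,2,4\}$.*

*Proof.* Given a monotone circuit, introduce a feature $x_g$ for each node. For each rule, impose $\nu$ copies of the comparison $2x_g<x_a+x_{a'}$. For each input $j$, impose $x_j<x_S$. We claim that

$$\omega/10\le F_*\le\omega\,.\tag{13}$$

Given an accepted set $T$, put $x_g=4^{-g}$ at true nodes and $x_g=4^{-g-S}$ at false nodes. Lemma 9(ii) applies to every comparison except possibly those of the inputs in $T$. Lemma 9(iii) then gives the upper bound.

Conversely, if the comparison of some rule fails, the cost is at least $\nu/10\ge\omega/10$. Otherwise, each rule of a gate $g$ has an argument whose value exceeds $x_g$. By induction, every node with $x_g\ge x_S$ is true on the input set $T=\{j\le\nu:x_j\ge x_S\}$. So $T$ is accepted, and each of its at least $\omega$ elements costs at least $1/10$. This proves (13).

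Apply Proposition 6 and Theorem 5(i) with $b=\lceil(\alpha+3)\log N\rceil$. As in the proof of Theorem 8, an algorithm of ratio at most $\nu/(40LD)$ decides satisfiability. For large $N$, this quantity is at least $N$, while $lmn\le N^K$ for an absolute constant $K$. Take $\gamma=1/K$. □

The same comparisons show that rank one is the only rank at which a finite ratio is possible for general weights. For unconstrained matrix completion, a corresponding obstruction at rank three goes back to Peeters [15].

**Proposition 11.** *For each fixed $k\ge2$, it is NP-hard to distinguish $F_*=0$ from $F_*\ge1/10$, even if $V=\mathbb 1$, $M$ is binary, and $C$ has entries in $\{0,\dots,6\}$.*

*Proof.* We reduce from set splitting [7]. Given sets $B$ of at most three elements each, it asks for a coloring of the elements with colors $1$ and $2$ such that every $B$ contains both colors.

Introduce a feature $x_e$ for each element, and further features $r,p_1,\dots,p_k$. Let $U$ be the sum of all these features. For all $1\le a\le k$, all elements $e$, all sets $B$, and $c\in\{1,2\}$, impose

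$$U-p_a<p_a,\qquad x_e+\sum_{i\ge3}p_i<r,\qquad3r+\sum_{i\ne c}p_i<\sum_{e\in B}x_e\,.\tag{14}$$

Suppose that a valid coloring exists. In column $c\in\{1,2\}$ of $W$, put $r=1$, put $x_e=6$ for the elements of color $c$, and take $p_c$ large. In column $a\ge3$, put $p_a=1$. Set all other non-slack entries to zero. Lemma 9(ii) applies to every comparison, so $F_*=0$.

Conversely, if $F<1/10$, each comparison holds for some column of $W$. No column satisfies two comparisons of the first kind, so we may assume that column $a$ satisfies $U-p_a<p_a$. A comparison of the third kind can then hold only for column $c$. Thus, for each $c\in\{1,2\}$, every $B$ contains an element with $x_e>r$ in column $c$.

A comparison of the second kind can hold only for column $1$ or $2$, so no element has $x_e>r$ in both. Giving color $1$ to exactly those elements with $x_e>r$ in column $1$ yields a valid coloring. □

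## 6. Discussion

Under ETH, Theorems 3 and 8 locate the polynomial-time approximation threshold for weighted rank-one FFNMF. For large $n$, every fixed positive multiple of $n/\log n$ is achievable, and nothing of smaller order is. The lower bound applies in particular to the iteration of [14], when it is run for polynomially many steps at polynomial precision from efficiently computed starting points. A substantially better guarantee for that method would need assumptions beyond non-degeneracy.

One assumption that makes the problem easier is a bounded spread of the weights. Let $M=\mathbb 1$, and consider an admissible pair with $h\ne0$ and residual $Y=V-Cwh^T$. Some $j$ with $h_j>0$ satisfies $\|Y_j\|/h_j\le\|Y\|/\|h\|$. Let $u$ be the projection of $V_j$ onto the cone generated by the columns of $C$. Projections onto convex sets are non-expansive, so $\|u-h_jCw\|\le\|Y_j\|$, and hence

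$$\|V-uh^T/h_j\|\le2\|Y\|\,.$$

Projecting each column in turn and optimizing $h$ therefore gives ratio $4$. For positive weights, the same procedure gives ratio $4\max M_{ij}/\min M_{ij}$. The feature map alone thus does not cause the threshold $n/\log n$.

We do not know whether the weights alone cause it, that is, whether Theorem 8 has an analogue for $C=I$. Nor do we know whether the full threshold persists for polynomially bounded integer entries, where Theorem 10 gives only a smaller power.
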